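\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\lhom}{\lambda_{\mathrm{hom}}}
\newcommand{\qhom}{q_{\mathrm{hom}}}
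\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Bayes-Optimal Estimation in Linear Time\\ for Spiked Models with a Star-Shaped Noise Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study rank-one matrix and tensor estimation when the noise variance depends on the entry. For matrices with block-structured noise, a reweighted PCA succeeds above an explicit spectral threshold, and estimation below it is believed to be computationally hard. We show that this picture breaks down for profiles as simple as $\Delta_{ij}=(i+j)/N$. Consider any profile satisfying a star-shape condition and an integrability condition. For every tensor order, every centered bounded prior and every signal-to-noise ratio, we compute the limiting Bayes risk, prove that it has no discontinuity, and attain it to any fixed accuracy in time linear in the size of the data, without side information. These models therefore have no hard phase. For sparse priors, efficient recovery begins at an arbitrarily small fraction of the spectral threshold. A reduction from the homogeneous model gives evidence that the order of vanishing we require of the profile is sharp.
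\end{abstract}

\section{Introduction}

Low-rank estimation is a standard setting in which to ask whether efficient algorithms can match the Bayes estimator. With homogeneous noise, the expected answer is no. In the spiked Wigner model with a sparse prior, the Bayes risk drops discontinuously well below the BBP transition \cite{BBP,BDM,LM}, and no polynomial-time estimator is known to beat guessing before that transition. For spiked tensors, the statistical and algorithmic thresholds differ by a power of the dimension \cite{MR,LMLKZ}. The region between them is called the \emph{hard phase}.

A recent line of work lets the noise variance depend on the entry \cite{BR,GKKZ,PKK,MKK}. In the models studied there the thresholds move, but the picture stays the same. We show here that a simple geometric property of the variance removes the hard phase altogether.

\paragraph{Setting and open questions ---}
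Fix an order $p\ge2$ and a symmetric function $\Delta$ on $[0,1]^p$, the \emph{profile}. The signal $x\in\R^N$ has i.i.d.\ coordinates. For each $p$-element subset $I=\{i_1,\dots,i_p\}$ of $[N]$, write $x_I=x_{i_1}\cdots x_{i_p}$ and $I/N=(i_1/N,\dots,i_p/N)$. One observes
\begin{equation}\label{eq:model}
Y_I=\sqrt{\frac{\lambda\,(p-1)!}{N^{p-1}}}\;x_I+\sqrt{\Delta(I/N)}\;H_I ,
\end{equation}
where $\lambda>0$ is fixed and the $H_I$ are independent standard Gaussian variables. The case $p=2$ is the inhomogeneous spiked Wigner model.

Let $p=2$, and let $\K$ be the integral operator on $L^2(0,1)$ with kernel $1/\Delta$. For block-constant $\Delta$, Mergny, Ko and Krzakala \cite{MKK} proved that the spectral method proposed in \cite{PKK} correlates with the signal exactly when $\lambda\|\K\|>1$. In their notation, $\lambda\|\K\|$ is $\lambda_1(\Omega_K)$. The eigenvalue transition was obtained independently in \cite{BCSvH}. This threshold is also that of approximate message passing (AMP), and it is conjectured to be the limit of efficient inference \cite{GKKZ}. General profiles are left open in \cite{MKK}. De and Kunisky \cite{DK} proved low-degree lower bounds for detection at the same threshold, for general profiles bounded away from zero, and suggested that the spectral method stays optimal well beyond the block case.

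Two questions lie behind these works. Is $\lambda\|\K\|=1$ the computational threshold for a general profile? Can the shape of the noise decide whether a hard phase exists?

\paragraph{Our contributions ---}
We answer the first question negatively and the second positively. The relevant property is that the profile be \emph{star-shaped}:
\begin{equation}\label{eq:star}
\Delta(\theta\bt)\le\theta^{p-1}\Delta(\bt)\qquad\text{for all }\theta\in[0,1],\ \bt\in[0,1]^p .
\end{equation}
The basic example is $\Delta(t,t')=t+t'$. Here each index has its own noise level, the levels are evenly spread over $[0,1]$, and they add up.
\begin{enumerate}
\item Under \eqref{eq:star} and an integrability condition, the Bayes risk is given by the \emph{largest} fixed point of state evolution, the one reached from an initialization at the true signal. We give a linear-time algorithm that attains it from the data alone. This holds for every centered bounded prior, every $\lambda$ and every $p$ (Thm.~\ref{thm:main}).
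\item The Bayes risk is continuous in $\lambda$. The first-order transitions of sparse PCA and tensor PCA disappear (Thm.~\ref{thm:main}).
\item For $p=2$, the spectral threshold is optimal for all these profiles if and only if it is statistically optimal in the homogeneous model with the same prior (Thm.~\ref{thm:pca}).
\item If the profile vanishes only at the origin, and more slowly than \eqref{eq:star} requires, then an efficient Bayes-optimal algorithm would beat AMP in a homogeneous model (Thm.~\ref{thm:sharp}).
\end{enumerate}

\paragraph{Other related works ---}
Variational formulas for inhomogeneous models appear in \cite{BR,GKKZ,CMX}. They select a fixed point of state evolution that in general is neither the largest one nor the one reached by AMP. In the homogeneous matrix model, the hard phase is supported by sharp lower bounds for polynomial estimators \cite{SW,FJSW}. Our profiles tend to zero at a corner, so there is no conflict with these bounds or with \cite{DK}.

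The closest earlier idea is \emph{spatial coupling} \cite{KRU,KMSSZ,DJM}, in which a reconstruction wave travels along a chain of systems. Barbier et al.\ \cite{BDM} applied it to the spiked Wigner model and showed that AMP on the chain reaches the statistical threshold of the uncoupled model. There the profile is engineered, part of the signal is revealed as a seed, and the coupling window is taken large. Our algorithm also propagates a wave. It moves through scales, from a bounded number of indices up to $N$, so that the seed can be guessed. Its optimality is exact for each fixed profile.

Geometry is known to help in other problems. Decaying power allocations make superposition codes efficiently decodable \cite{JB}, and local algorithms are nearly optimal on amenable graphs \cite{EM}. Heavy-tailed degrees soften the first-order transition of the Potts model \cite{IT}. Message passing on growing networks is studied in \cite{HS}.

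Our proofs borrow the potential function of coupled recursions \cite{YJNP}, the sliding method for elliptic equations \cite{BN}, and the tree of self-avoiding walks \cite{Weitz}. The lower bound uses a reduction to reconstruction on a tree, as in \cite{MNS}, and a channel comparison in the spirit of \cite{MP,PW}.

\section{Main Theoretical Results}

\subsection{Assumptions and Notations}

The prior $P_X$ has mean zero, variance one and support in $[-M,M]$. Its entropy in nats is $\Ent\in(0,\infty]$. We put $\kappa=1/\Delta$ and $|\bt|=\max_l t_l$. The signal-to-noise ratio (SNR) of the entry $I$ is
\[
s_I=\lambda\,(p-1)!\,N^{1-p}\,\kappa(I/N).
\]
A symmetric profile, continuous on $[0,1]^p$ and positive on $(0,1]^p$, is \emph{admissible} if:
\begin{enumerate}[(A1)]
\item $\kappa$ is bounded by an integrable function that is non-increasing in each variable;
\item $\Delta$ is star-shaped in the sense of \eqref{eq:star}.
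\end{enumerate}
By (A1), the total SNR is $O(N)$, as in the homogeneous model. By (A2), each top-left corner of the data is at least as informative as the whole model in that smaller dimension: for real $n\le N$,
\begin{equation}\label{eq:corner}
s_I\ge\lambda\,(p-1)!\,n^{1-p}\,\kappa(I/n)\qquad\text{whenever } I\subset[1,n].
\end{equation}
The profiles $(t_1+\dots+t_p)^\alpha$ and $|\bt|^\alpha$ are admissible for $p-1\le\alpha<p$. So is the degree-corrected profile $(t_1\cdots t_p)^\alpha$ for $1-1/p\le\alpha<1$, which amounts to homogeneous noise and a spike with coordinates $(i/N)^{-\alpha/2}x_i$. For $p=2$, every convex profile vanishing at the origin satisfies (A2).

The error of an estimator $T=(T_I)$ is $\MSE(T)=\binom Np^{-1}\sum_I\E(x_I-T_I)^2$, and its minimum is $\MMSE_N(\lambda)$. Algorithms know $\lambda$, $\Delta$ and $P_X$. Real arithmetic, Gaussian sampling, and evaluation of $\Delta$ and of the functions $f_r$ below have unit cost.

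For $X\sim P_X$ and an independent standard Gaussian $z$, let
\[
f_r(y)=\E[X\mid\sqrt r X+z=y],\qquad F(r)=\E f_r(\sqrt rX+z)^2,\qquad G(q)=\int_0^qF^{-1}(u)\,du .
\]
We use the following standard facts \cite{GSV,GWSV}. The function $F$ is an increasing homeomorphism from $[0,\infty)$ onto $[0,1)$, with $F(r)\sim r$ at zero, and $G(1)=\int_0^\infty(1-F)=2\Ent$. The function $f_r$ is bounded by $M$ and is $\sqrt rM^2$-Lipschitz. Finally, let $V$ be any observation of $x$, and let $W_I=\sqrt{\sigma_I}\,x_I+z_I$ with fresh standard Gaussian noise. The I-MMSE identity bounds the conditional mutual information by
\begin{equation}\label{eq:immse}
\frac12\sum_I\sigma_I\,\mmse(x_I\mid V,W)\le\MI(x;W\mid V)\le\frac12\sum_I\sigma_I\,\mmse(x_I\mid V).
\end{equation}

An \emph{overlap function} is a measurable $v:(0,1]\to[0,1]$, considered up to null sets. Define
\[
(\K v)(t)=\int_{(0,1]^{p-1}}\kappa(t,t_2,\dots,t_p)\,v(t_2)\cdots v(t_p)\,dt_2\cdots dt_p,\qquad \T_\lambda v=F(\lambda\K v).
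\]
The state evolution map $\T_\lambda$ preserves order, and it commutes with monotone limits because $\kappa$ is integrable. Hence $\T_\lambda^k\one$ decreases to the largest solution $q_\lambda$ of
\begin{equation}\label{eq:SE}
q=F(\lambda\K q).
\end{equation}
We write $Q(\lambda)=\int_0^1q_\lambda$.

\subsection{Absence of a Hard Phase}

\begin{theo}\label{thm:main}
Let $p\ge2$ and let $\Delta$ be admissible. The following hold for every prior $P_X$ as above and every $\lambda>0$.
\begin{enumerate}
\item $\MMSE_N(\lambda)\to1-Q(\lambda)^p$ as $N\to\infty$.
\item For every $\eps>0$, a randomized algorithm computes from $Y$, in $O(N^p)$ operations, a vector $\hat x\in\R^N$ such that
\[
\limsup_{N\to\infty}\MSE(\hat x^{\otimes p})\le1-Q(\lambda)^p+\eps .
\]
\item The function $Q$ is continuous, and $Q(\lambda)>0$ if and only if $\lambda>\lambda_c$, where
\begin{equation}\label{eq:lc}
\lambda_c=\inf_{v\neq0}\frac{p\int_0^1G(v)}{\int_0^1v\,\K v}
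\end{equation}
and the infimum is over overlap functions.
\end{enumerate}
\end{theo}

Thus $\lambda_c$ is both the statistical and the computational threshold. For example, tensor PCA of order three, with a Rademacher spike and noise of standard deviation $(i+j+k)/N$, is solved optimally in linear time at every fixed $\lambda$. With homogeneous noise, the known polynomial-time methods need $\lambda$ of order $\sqrt N$.

The constant in $O(N^p)$ depends on $\eps$, $\lambda$, $\Delta$ and $P_X$, and we have not tried to make it small. The result does not rest on a few very accurate entries. By Prop.~\ref{prop:algo}, the first $\log N$ indices can be discarded and the running time remains polynomial. For $\Delta=t+t'$, every entry that is then read has SNR $O(1/\log N)$.

\subsection{Comparison with the Spectral Threshold}

Let $p=2$. If $\kappa$ is averaged over finer and finer dyadic blocks, the thresholds of \cite{MKK} decrease to $1/\|\K\|$. We call this number the \emph{spectral threshold}; it is zero if $\K$ is unbounded.

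In the homogeneous model $\Delta\equiv1$, the Bayes risk tends to $1-\qhom(\lambda)^2$ whenever $q\mapsto\lambda q^2/2-G(q)$ has a unique maximizer $\qhom(\lambda)$. This is the formula of \cite{BDM,LM} in its Legendre dual form. The statistical threshold of that model is therefore
\[
\lhom=\inf_{0<q\le1}\frac{2G(q)}{q^2}\le\min\{1,4\Ent\}.
\]

\begin{theo}\label{thm:pca}
Let $p=2$.
\begin{enumerate}
\item For every admissible profile and every prior,
\[
\frac{\lhom}{\|\K\|}\le\lambda_c\le\min\Big\{\frac1{\|\K\|},\ \frac{\lhom}{\iint\kappa}\Big\}.
\]
\item There are admissible profiles $(\Delta_b)_{b\ge1}$, all with $\|\K\|=1$ and $\iint\kappa\le1$, with the following property. For every prior, as $b\to\infty$, one has $\lambda_c\to\lhom$, and $Q(\lambda)\to\qhom(\lambda)$ wherever $\qhom$ is defined.
\end{enumerate}
\end{theo}

So the spectral threshold is the limit of efficient recovery for all admissible profiles if and only if $\lhom=1$. The profiles $\Delta_b$ have the spectral threshold of the homogeneous model and no more total SNR. Yet a linear-time algorithm on them approaches the homogeneous \emph{Bayes} risk.

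For $\Delta=t+t'$, Hilbert's inequality \cite{HLP} gives $\|\K\|=\pi$, and $\iint\kappa=2\log2$. The spectral threshold is $1/\pi\approx0.318$ for every prior, while $\lambda_c\le2\Ent/\log2$. For the sparse prior
\begin{equation}\label{eq:sparse}
P_X=(1-\rho)\,\delta_0+\tfrac\rho2\,\delta_{1/\sqrt\rho}+\tfrac\rho2\,\delta_{-1/\sqrt\rho},
\end{equation}
this gives $\lambda_c<0.182$ at $\rho=0.01$, and $\lambda_c\to0$ as $\rho\to0$.

\subsection{Sharpness of the Order of Vanishing}

For any bounded profile, \eqref{eq:immse} and $\MI(x;Y)\le N\Ent$ give
\begin{equation}\label{eq:entropy}
\limsup_{N\to\infty}\MMSE_N(\lambda)\le2p\,\|\Delta\|_\infty\,\Ent/\lambda .
\end{equation}
Accurate estimation is thus possible once $\lambda$ is a large multiple of the entropy. The next theorem relates its computational cost to the behavior of $\Delta$ at the origin.

\begin{theo}\label{thm:sharp}
Let $\Delta$ be symmetric and continuous on $[0,1]^p$, and positive away from the origin.
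\begin{enumerate}
\item Suppose $\Delta(\bt)\le L|\bt|^{p-1}$. For every prior and all $\lambda,\eps>0$, an algorithm running in $O(N^p)$ operations has asymptotic error at most $2pL\Ent/\lambda+\eps$.
\item Suppose $\Delta(\bt)/|\bt|^{p-1}\to\infty$ as $\bt\to0$. For all $A,\eps>0$ there are a prior of the form \eqref{eq:sparse} and $\eta,\Lambda\in(0,\eps)$ such that:
\begin{itemize}
\item the model \eqref{eq:model} with $\lambda=A\Ent$ can be simulated in $O(N^p)$ operations from $(x_i)_{i\le\eta N}$ and the homogeneous model with parameter $\Lambda$;
\item the state evolution of the latter problem, $a_0=\eta$ and $a_{k+1}=\eta+(1-\eta)F(\Lambda a_k^{p-1})$, never exceeds $2\eta$.
\end{itemize}
\end{enumerate}
\end{theo}

Take $A$ large in the second case. By \eqref{eq:entropy}, an efficient Bayes-optimal algorithm would recover $x^{\otimes p}$ almost perfectly in a homogeneous problem where AMP has almost no overlap. This would contradict the conjectured optimality of AMP there. The statement is a reduction, and we claim no unconditional hardness.

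\section{Outline of the Proof}

The proof of Thm.~\ref{thm:main} has three parts. We first show that $q_\lambda$ is approximated from below by solutions that use less SNR and vanish near the origin. We then show that no estimator does better than $q_\lambda$. Finally, we turn each approximating solution into an algorithm. Complete proofs of the three parts are in the appendices.

\subsection{Properties of the State Evolution}

For $\eta\in[0,1)$, let $\T_{\lambda,\eta}v=\one_{[\eta,1]}\T_\lambda v$, and let $q_{\lambda,\eta}=\lim_k\T_{\lambda,\eta}^k\one_{[\eta,1]}$ be its largest fixed point. A \emph{subsolution} of $\T_{\lambda,\eta}$ is an overlap function $v$ with $v\le\T_{\lambda,\eta}v$. By monotonicity, every subsolution lies below $q_{\lambda,\eta}$. In particular, $q_{\lambda,\eta}$ is non-decreasing in $\lambda$ and non-increasing in $\eta$. The potential associated with \eqref{eq:SE} is
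\[
\Phi_\lambda(v)=\frac\lambda p\int_0^1v\,\K v-\int_0^1G(v)\ \in[-\infty,\infty).
\]

\begin{proposition}[No metastability]\label{prop:SE}
Let $\Delta$ be admissible.
\begin{enumerate}[(i)]
\item $q_\lambda$ maximizes $\Phi_\lambda$ over all overlap functions.
\item $q_{\lambda',\eta}$ increases to $q_\lambda$ as $\lambda'\uparrow\lambda$ and $\eta\downarrow0$.
\item $Q$ is continuous.
\end{enumerate}
\end{proposition}
\begin{proof}
See App.~\ref{app:SE}. By (A2), the contractions $t\mapsto q_\lambda(t/\theta)$ form a continuous increasing path of subsolutions from $0$ to $q_\lambda$. The potential cannot decrease along such a path, so no barrier separates $q_\lambda$ from the uninformative state.
\end{proof}

\subsection{Lower Bound on the Bayes Risk}

\begin{proposition}\label{prop:lower}
For admissible $\Delta$, one has $\liminf_N\MMSE_N(\lambda)\ge1-Q(\lambda)^p$.
\end{proposition}
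\begin{proof}
See App.~\ref{app:lower}. We replace the dense Gaussian data by sparse observations that are at least as useful for quadratic loss. The resulting hypergraph is locally a tree. Revealing the signal at depth $k$ in this tree produces $k$ steps of state evolution started from $\one$.
\end{proof}

\subsection{The Sliding Algorithm}

\begin{proposition}\label{prop:algo}
Let $\Delta$ be admissible, $0<\lambda'<\lambda$, $\eta\in(0,1)$ and $\eps>0$. There are constants $C,n_0$ such that the following holds for every sequence $n=n(N)\ge n_0$ with $n=o(N)$. A randomized algorithm that reads only the entries with $\min I>n$, and uses at most $e^{Cn}N^p$ operations, returns $\hat x$ with
\[
\limsup_{N\to\infty}\MSE(\hat x^{\otimes p})\le1-\Big(\int_0^1q_{\lambda',\eta}\Big)^p+\eps .
\]
\end{proposition}
\begin{proof}
See App.~\ref{app:algo}. Suppose we can estimate the coordinates in a window $(\eta N',N']$ with overlap $q_{\lambda',\eta}(i/N')$. At parameter $\lambda'$, one round of message passing would reproduce this accuracy. The surplus $\lambda-\lambda'$ pays for multiplying $N'$ by a fixed factor larger than one, and by \eqref{eq:corner} the same move is available at every scale. We start from a window of size $O(n)$, where all initial estimates can be tried, and reach $N'=N$ after $O(\log N)$ moves. Held-out data select the best outcome.

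Entries are reused from one move to the next, and the number of moves is unbounded, so the usual fixed-time analysis of AMP does not apply. We instead pass messages along self-avoiding paths of blocks, which makes each step exactly a scalar Gaussian channel. The gain of that channel is re-estimated at each step, so errors do not accumulate.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}

By Prop.~\ref{prop:SE}(ii), we can choose $\lambda'<\lambda$ and $\eta>0$ with $\int q_{\lambda',\eta}$ as close to $Q(\lambda)$ as we wish. Prop.~\ref{prop:algo} with $n=n_0$ then gives item 2. Together with Prop.~\ref{prop:lower}, this gives item 1.

Continuity is Prop.~\ref{prop:SE}(iii). If $\lambda>\lambda_c$, some $v$ has $\Phi_\lambda(v)>0=\Phi_\lambda(0)$, so $q_\lambda\ne0$ by Prop.~\ref{prop:SE}(i). If $\lambda<\lambda_c$, every $v\neq0$ has $\Phi_\lambda(v)<0$, so $q_\lambda=0$. The case $\lambda=\lambda_c$ follows by continuity. \qed

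\subsection{Proof of Thm.~\ref{thm:pca}}

The lower bound follows from \eqref{eq:lc}, since $2G(v)\ge\lhom v^2$ and $\int v\K v\le\|\K\|\int v^2$. Constant test functions give $\lambda_c\le\lhom/\iint\kappa$. Next, test \eqref{eq:lc} with $av$ and let $a\downarrow0$. Since $G(q)\sim q^2/2$, we get $\lambda_c\le\int v^2/\int v\K v$. The kernel is symmetric and positive, so the infimum of this ratio over overlap functions is $1/\|\K\|$.

For item 2, put
\[
k_b(t,t')=\frac{b}{2\sqrt{tt'}}\Big(\frac{t\wedge t'}{t\vee t'}\Big)^b,\qquad
\kappa_b=\Big(1-\frac1b\Big)k_b+\frac1b\,k_{1/2},\qquad\Delta_b=1/\kappa_b .
\]
The kernel $\kappa_b$ is homogeneous of degree $-1$, continuous away from the origin, and lies between two positive multiples of $1/(t\vee t')$. Hence $\Delta_b$ is admissible. The unitary map $v\mapsto e^{-u/2}v(e^{-u})$ onto $L^2(0,\infty)$ turns $k_b$ into the kernel $\frac b2e^{-b|u-u'|}$. So $\K$ becomes convolution on a half-line with a probability density, which has norm one. It follows that $\iint\kappa_b\le1$. Also $\iint k_b=b/(b+\frac12)$, so $\iint\kappa_b\to1$, and item 1 gives $\lambda_c\to\lhom$.

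Let $\varphi(q)=\lambda q^2/2-G(q)$. By $\|\K\|=1$ and Prop.~\ref{prop:SE}(i),
\[
\int_0^1\varphi(q_\lambda)\ \ge\ \Phi_\lambda(q_\lambda)\ \ge\ \Phi_\lambda(\qhom\one)\ \longrightarrow\ \max\varphi\qquad(b\to\infty).
\]
Since $\varphi$ is upper semicontinuous with a unique maximizer, $q_\lambda\to\qhom$ in measure. \qed

\subsection{Proof of Thm.~\ref{thm:sharp}}

For item 1, add independent noise to obtain the admissible profile $L|\bt|^{p-1}$. Then apply Thm.~\ref{thm:main} and \eqref{eq:entropy}.

For item 2, let $\Delta_*(\eta)=\min\{\Delta(\bt):|\bt|\ge\eta\}$. The hypothesis gives $\eta^{p-1}/\Delta_*(\eta)\to0$. Fix $\eta<\min\{\eps,1/2\}$ such that $2A(2\eta)^{p-1}/\Delta_*(\eta)\le1/2$. Take the prior \eqref{eq:sparse} and set $\Lambda=A\Ent/\Delta_*(\eta)$. For $\rho$ small enough we have $\Ent\le2\rho\log(1/\rho)$, $\Lambda<\eps$ and $\sqrt\rho\le\eta$.

Entries with $I\subset[1,\eta N]$ can be sampled from the revealed coordinates. Every other entry has $\lambda\kappa(I/N)\le\Lambda$, so it is obtained from the homogeneous entry by rescaling and adding noise.

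Let $X,X'$ be independent with law $P_X$. Changing measure to pure noise, and bounding the denominator below by $1-\rho$, gives
\[
F(r)=\E_z\frac{\big(\E_X[Xe^{\sqrt rXz-rX^2/2}]\big)^2}{\E_X[e^{\sqrt rXz-rX^2/2}]}
\le\frac{\E[XX'e^{rXX'}]}{1-\rho}=\frac{\rho\sinh(r/\rho)}{1-\rho}.
\]
At $r=\Lambda(2\eta)^{p-1}\le\frac12\rho\log(1/\rho)$, this is at most $\sqrt\rho\le\eta$. Hence $a_k\le2\eta$ implies $a_{k+1}\le2\eta$. \qed

\section{Conclusion}

For block-structured noise, the threshold $\lambda\|\K\|=1$ of \cite{MKK} is believed to separate easy from hard inference. We have shown that the norm of $\K$ does not play this role for general profiles. When the noise is star-shaped, the problem contains smaller copies of itself at every scale, and a solution can be carried from the smallest copy to the largest. The Bayes risk is then continuous and attainable in linear time, for matrices and tensors alike.

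We have assumed a rank-one signal, a bounded prior and a known profile. For higher rank, overlaps are matrices and no longer form a lattice, so App.~\ref{app:SE} needs a new argument. It would also be useful to have a practical version of the algorithm, such as AMP run on growing corners of the data, and to determine the best efficient error for profiles that vanish at the critical order without being star-shaped.

\begin{thebibliography}{99}\small
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e, \emph{Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices}, Ann. Probab. 33 (2005).
\bibitem{BCSvH} A. S. Bandeira, G. Cipolloni, D. Schr\"oder and R. van Handel, \emph{Matrix concentration inequalities and free probability II}, arXiv:2406.11453.
\bibitem{BDM} J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur and L. Zdeborov\'a, \emph{Mutual information for symmetric rank-one matrix estimation: a proof of the replica formula}, NeurIPS (2016).
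\bibitem{BR} J. K. Behne and G. Reeves, \emph{Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity}, AISTATS (2022).
\bibitem{BN} H. Berestycki and L. Nirenberg, \emph{On the method of moving planes and the sliding method}, Bol. Soc. Brasil. Mat. 22 (1991).
\bibitem{BJR} B. Bollob\'as, S. Janson and O. Riordan, \emph{Sparse random graphs with clustering}, Random Structures Algorithms 38 (2011).
\bibitem{CMX} H.-B. Chen, J.-C. Mourrat and J. Xia, \emph{Statistical inference of finite-rank tensors}, Ann. H. Lebesgue 5 (2022).
\bibitem{DK} D. De and D. Kunisky, \emph{Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise}, arXiv:2510.08541.
\bibitem{DJM} D. L. Donoho, A. Javanmard and A. Montanari, \emph{Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing}, IEEE Trans. Inform. Theory 59 (2013).
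\bibitem{EM} A. El Alaoui and A. Montanari, \emph{On the computational tractability of statistical estimation on amenable graphs}, Probab. Theory Related Fields 181 (2021).
\bibitem{FJSW} D. Fu, C. Jones, Y. Sohn and A. S. Wein, \emph{Degree-$o(n)$ optimality of approximate message passing}, arXiv:2611.35830.
\bibitem{GKKZ} A. Guionnet, J. Ko, F. Krzakala and L. Zdeborov\'a, \emph{Low-rank matrix estimation with inhomogeneous noise}, arXiv:2208.05918.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, \emph{Mutual information and minimum mean-square error in Gaussian channels}, IEEE Trans. Inform. Theory 51 (2005).
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai and S. Verd\'u, \emph{Estimation in Gaussian noise: properties of the minimum mean-square error}, IEEE Trans. Inform. Theory 57 (2011).
\bibitem{HS} B. Hajek and S. Sankagiri, \emph{Community recovery in a preferential attachment graph}, arXiv:1801.06818.
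\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya, \emph{Inequalities}, Cambridge University Press (1934), Chap.~IX.
\bibitem{IT} F. Igl\'oi and L. Turban, \emph{First- and second-order phase transitions in scale-free networks}, Phys. Rev. E 66 (2002).
\bibitem{JB} A. Joseph and A. R. Barron, \emph{Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$}, IEEE Trans. Inform. Theory 60 (2014).
\bibitem{KMSSZ} F. Krzakala, M. M\'ezard, F. Sausset, Y. F. Sun and L. Zdeborov\'a, \emph{Statistical-physics-based reconstruction in compressed sensing}, Phys. Rev. X 2 (2012).
\bibitem{KRU} S. Kudekar, T. Richardson and R. Urbanke, \emph{Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC}, IEEE Trans. Inform. Theory 57 (2011).
\bibitem{LM} M. Lelarge and L. Miolane, \emph{Fundamental limits of symmetric low-rank matrix estimation}, Probab. Theory Related Fields 173 (2019).
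\bibitem{LMLKZ} T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala and L. Zdeborov\'a, \emph{Statistical and computational phase transitions in spiked tensor estimation}, ISIT (2017).
\bibitem{MP} A. Makur and Y. Polyanskiy, \emph{Comparison of channels: criteria for domination by a symmetric channel}, IEEE Trans. Inform. Theory 64 (2018).
\bibitem{MKK} P. Mergny, J. Ko and F. Krzakala, \emph{Spectral phase transition and optimal PCA in block-structured spiked models}, arXiv:2403.03695.
\bibitem{MR} A. Montanari and E. Richard, \emph{A statistical model for tensor PCA}, NeurIPS (2014).
\bibitem{MNS} E. Mossel, J. Neeman and A. Sly, \emph{Reconstruction and estimation in the planted partition model}, Probab. Theory Related Fields 162 (2015).
\bibitem{PKK} A. Pak, J. Ko and F. Krzakala, \emph{Optimal algorithms for the inhomogeneous spiked Wigner model}, NeurIPS (2023).
\bibitem{PW} Y. Polyanskiy and Y. Wu, \emph{Application of the information-percolation method to reconstruction problems on graphs}, Math. Stat. Learn. 2 (2020).
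\bibitem{SW} Y. Sohn and A. S. Wein, \emph{Sharp phase transitions in estimation with low-degree polynomials}, arXiv:2502.14407.
\bibitem{Weitz} D. Weitz, \emph{Counting independent sets up to the tree threshold}, STOC (2006).
\bibitem{YJNP} A. Yedla, Y.-Y. Jian, P. S. Nguyen and H. D. Pfister, \emph{A simple proof of Maxwell saturation for coupled scalar recursions}, IEEE Trans. Inform. Theory 60 (2014).
\end{thebibliography}

\newpage
\appendix

\section{Proof of Prop.~\ref{prop:SE} (Properties of the State Evolution)}\label{app:SE}

Let $v\le w$ be overlap functions. Differentiate $\frac1p\int u\K u$ along the segment from $v$ to $w$, and use the symmetry of $\kappa$ and the monotonicity of $\K$. This gives
\begin{equation}\label{eq:segment}
\int(w-v)\,\K v\ \le\ \frac1p\int(w\K w-v\K v)\ \le\ \int(w-v)\,\K w .
\end{equation}
A subsolution $w$ satisfies $G(w)\le F^{-1}(w)\le\lambda\K w$, so $\Phi_\lambda(w)$ is finite.

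\begin{lemma}\label{lem:potential}
\begin{enumerate}[(a)]
\item Let $\eta\in[0,1)$ and let $v$ vanish outside $[\eta,1]$. There is a subsolution $v_\infty$ of $\T_{\lambda,\eta}$ with $\Phi_\lambda(v_\infty)\ge\Phi_\lambda(v)$. If $v\ge q_{\lambda,\eta}$, one can take $v_\infty=q_{\lambda,\eta}$.
\item Let $(v_\theta)_{0\le\theta\le1}$ be a non-decreasing family of subsolutions of $\T_\lambda$, continuous in $L^1$. Then $\theta\mapsto\Phi_\lambda(v_\theta)$ is non-decreasing.
\item If $v$ is a subsolution of $\T_\lambda$ but not a fixed point, then $\Phi_\lambda(\T_\lambda v)>\Phi_\lambda(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that $\Phi_\lambda(v)$ is finite. Let $v_0=v$ and $v_{k+1}=v_k\wedge\T_{\lambda,\eta}v_k$. Wherever $v_{k+1}<v_k$, we have $F^{-1}(v_{k+1})=\lambda\K v_k$. By convexity of $G$,
\[
G(v_k)-G(v_{k+1})\ge\lambda(v_k-v_{k+1})\K v_k .
\]
The right inequality in \eqref{eq:segment} then gives $\Phi_\lambda(v_{k+1})\ge\Phi_\lambda(v_k)$. The decreasing limit $v_\infty$ is a subsolution, and $\Phi_\lambda(v_k)\to\Phi_\lambda(v_\infty)$ by dominated convergence. If $v\ge q_{\lambda,\eta}$, then $v_k\ge q_{\lambda,\eta}$ for all $k$, and maximality forces $v_\infty=q_{\lambda,\eta}$.

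(b) For subsolutions $v\le w$ we have $G(w)-G(v)\le(w-v)F^{-1}(w)\le\lambda(w-v)\K w$. The left inequality in \eqref{eq:segment}, followed by telescoping the product in $\K$, gives
\[
\Phi_\lambda(w)-\Phi_\lambda(v)\ge-\lambda\int(w-v)(\K w-\K v)\ge-\lambda(p-1)\int\kappa(\bt)\,(w-v)(t_1)\,(w-v)(t_2)\,d\bt .
\]
Apply this along a partition of $[\theta,\theta']$, and let $\delta_j\ge0$ be the increments of the family. We get
\[
\Phi_\lambda(v_{\theta'})-\Phi_\lambda(v_\theta)\ge-\lambda(p-1)\int\kappa D,\qquad D(\bt)=\sum_j\delta_j(t_1)\delta_j(t_2).
\]
Here $0\le D\le1$, and $\int D\le\max_j\|\delta_j\|_1$ tends to zero with the mesh. Since $\kappa$ is integrable, $\int\kappa D\to0$.

(c) Put $w=\T_\lambda v$, so that $F^{-1}(w)=\lambda\K v$. Since $G$ is strictly convex, $G(w)-G(v)<\lambda(w-v)\K v$ wherever $w>v$. Conclude with the left inequality in \eqref{eq:segment}.
\end{proof}

\paragraph{Contractions ---}
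For an overlap function $v$ and $\theta\in(0,1]$, let $v^{[\theta]}(t)=v(t/\theta)\one_{t\le\theta}$, and let $v^{[0]}=0$. Write $q=q_\lambda$. A change of variables and (A2) give
\[
(\K q^{[\theta]})(\theta t)=\int\theta^{p-1}\kappa(\theta t,\theta t_2,\dots,\theta t_p)\,q(t_2)\cdots q(t_p)\,dt_2\cdots dt_p\ \ge\ (\K q)(t).
\]
So $q^{[\theta]}$ is a subsolution, and therefore $q^{[\theta]}\le q$. Contracting this inequality gives $q^{[\theta\theta']}\le q^{[\theta']}$. Hence the family $(q^{[\theta]})$ is non-decreasing, and it is continuous in $L^1$. The maximum of two subsolutions is a subsolution. By Lem.~\ref{lem:potential}(b), every subsolution $u$ of $\T_\lambda$ therefore satisfies
\begin{equation}\label{eq:slide}
\Phi_\lambda(u)\le\Phi_\lambda(u\vee q^{[\theta]})\le\Phi_\lambda(q)\qquad(0\le\theta\le1).
\end{equation}
Together with Lem.~\ref{lem:potential}(a) for $\eta=0$, this proves (i).

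\paragraph{Approximation from below ---}
Let $\lambda_j\uparrow\lambda$ and $\eta_j\downarrow0$. The functions $u_j=q_{\lambda_j,\eta_j}$ increase to a fixed point $u\le q$ of $\T_\lambda$. We must show that $u=q$, and we may assume $q\ne0$. For any $v\ge u$, Lem.~\ref{lem:potential}(a) gives $\Phi_{\lambda_j}(v\one_{[\eta_j,1]})\le\Phi_{\lambda_j}(u_j)$. By monotone convergence in each term of the potential,
\begin{equation}\label{eq:above}
\Phi_\lambda(v)\le\Phi_\lambda(u)\qquad\text{for all }v\ge u .
\end{equation}
Fix $\theta\in(0,1)$ and put $v=u\vee q^{[\theta]}$. If $v$ were not a fixed point, Lem.~\ref{lem:potential}(c) and \eqref{eq:slide} would give $\Phi_\lambda(\T_\lambda v)>\Phi_\lambda(u)$, contradicting \eqref{eq:above}. Hence $v=F(\lambda\K v)$.

Since $\kappa>0$ and $v\ne0$, it follows that $v>0$ almost everywhere. But $q^{[\theta]}$ vanishes on $(\theta,1]$. Thus $\K v>\K q^{[\theta]}$ almost everywhere, and
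\[
v=F(\lambda\K v)>F(\lambda\K q^{[\theta]})\ge q^{[\theta]} .
\]
By the definition of $v$, this forces $u>q^{[\theta]}$. Letting $\theta\uparrow1$ gives $u\ge q$, which proves (ii).

Since $q_{\lambda'}\ge q_{\lambda',\eta}$, (ii) shows that $Q$ is left-continuous. As $\lambda'\downarrow\lambda$, the functions $q_{\lambda'}$ decrease to a fixed point of $\T_\lambda$ lying above $q_\lambda$, hence equal to it. This proves (iii). \qed

\section{Proof of Prop.~\ref{prop:lower} (Lower Bound on the Bayes Risk)}\label{app:lower}

Fix $\lambda_1>\lambda$ and $\delta\in(0,1)$, and put $\lambda_2=\lambda_1(1+\delta)/(1-\delta)$. For $\eta\in(0,1)$, let $\mathcal I_\eta$ be the family of $p$-subsets of the integers in $(\eta N,N]$, and let $Y^\eta=(Y_I)_{I\in\mathcal I_\eta}$. In the model with parameter $\lambda_1$, define
\[
E_N(\eta)=\binom Np^{-1}\sum_{I\in\mathcal I_\eta}\mmse(x_I\mid Y^\eta).
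\]
We will prove that
\begin{equation}\label{eq:window}
\liminf_{N\to\infty}E_N(\eta)\ge(1-\eta)^p-Q(\lambda_2)^p .
\end{equation}

\paragraph{Removing the first indices ---}
We first check that \eqref{eq:window} suffices. Let $Y$ have parameter $\lambda$. For $I\in\mathcal I_\eta$, let $W_I=\sqrt\sigma x_I+z_I$, where $\sigma=(\lambda_1-\lambda)(p-1)!\,N^{1-p}/\|\Delta\|_\infty$. The pair $(Y_I,W_I)$ is equivalent to one Gaussian observation with SNR $s_I+\sigma$. This is at most the SNR of the entry at parameter $\lambda_1$. By \eqref{eq:immse} and the chain rule,
\begin{align*}
\frac\sigma2\binom NpE_N(\eta)\le\MI(x;W\mid Y^\eta)&\le\MI(x;W\mid Y)+\MI(x;Y\mid Y^\eta)\\
&\le\frac\sigma2\binom Np\MMSE_N(\lambda)+\frac12\sum_{I\notin\mathcal I_\eta}s_I .
\end{align*}
Let $\bar\kappa$ be the dominating function in (A1). The last sum is at most $\lambda(p-1)!\,N\int_{\min_lt_l\le\eta}\bar\kappa$, while $\sigma\binom Np$ is of order $N$. Letting $N\to\infty$ and then $\eta\to0$ gives $\liminf_N\MMSE_N(\lambda)\ge1-Q(\lambda_2)^p$. The proposition follows as $\lambda_2\downarrow\lambda$.

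\paragraph{Comparing observations ---}
Let $W$ and $W'$ be two observations of a signal $x$. We say that $W'$ \emph{dominates} $W$ if to every bounded function $f$ one can associate, measurably, a function $Sf$ such that
\[
\E[Sf(W')\mid x]=\E[f(W)\mid x],\qquad\Var(Sf(W')\mid x)\le\Var(f(W)\mid x).
\]
Suppose this holds, and let $V$ be conditionally independent of $(W,W')$ given $x$. Then, for every bounded function $\xi$ of $x$,
\begin{equation}\label{eq:compare}
\mmse(\xi\mid W',V)\le\mmse(\xi\mid W,V).
\end{equation}
Indeed, apply $S$ to $f=\E[\xi\mid W=\cdot\,,V]$ for each value of $V$. Given $(x,V)$, the new estimator has the same bias and no larger variance.

Put $B=M^p$ and fix $0<\nu\le\delta^2/B^2$.

\begin{lemma}[Sparsification]\label{lem:sparse}
Let $W=\sqrt s\,\xi+z$, where $|\xi|\le B$ and $z$ is standard Gaussian. Given $\xi$, draw $O$ and $R$ independently as follows. With probability $\omega=(1+\delta)s/\nu$, $O$ is a sign with mean $\sqrt\nu\,\xi$; otherwise $O=0$. With probability $s^{3/2}$, $R=\xi$; otherwise $R=*$. If $s$ is small enough in terms of $B,\delta,\nu$, then $(O,R)$ dominates $W$.
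\end{lemma}

\begin{proof}
Let $g(\mu)=\E f(\mu+z)$ and $g_2(\mu)=g(\mu)-g(0)-g'(0)\mu$. Define
\[
Sf=g(0)+\frac{g'(0)\sqrt s}{\omega\sqrt\nu}\,O+s^{-3/2}\,\one_{R\ne*}\;g_2(\sqrt sR).
\]
Fix $\xi$ and put $\mu=\sqrt s\,\xi$. The mean of $Sf$ is $g(\mu)$, as required. Its variance is at most $g'(0)^2/(1+\delta)+s^{-3/2}g_2(\mu)^2$.

Let $c_k$ be the coefficients of $z\mapsto f(\mu+z)$ in the orthonormal Hermite basis. Then $\Sigma^2:=\Var(f(W)\mid\xi)=\sum_{k\ge1}c_k^2$, and $g(\mu+u)=\sum_kc_ku^k/\sqrt{k!}$. By Cauchy--Schwarz, $|g'(\mu)|\le\Sigma$, and $|g''(\mu+u)|\le C\Sigma$ for $|u|\le1$, with $C$ universal. Hence $|g'(0)|\le(1+C|\mu|)\Sigma$ and $|g_2(\mu)|\le C\mu^2\Sigma$. The variance of $Sf$ is therefore at most
\[
\Sigma^2\Big(\frac{(1+CB\sqrt s)^2}{1+\delta}+C^2B^4\sqrt s\Big),
\]
which is at most $\Sigma^2$ for small $s$.
\end{proof}

\paragraph{Reduction to a tree ---}
We now work at parameter $\lambda_1$. On $\mathcal I_\eta$ we have $s_I=O(N^{1-p})$ uniformly. For large $N$, Lem.~\ref{lem:sparse} and \eqref{eq:compare} let us replace the entries $Y_I$, one at a time, by pairs $(O_I,R_I)$. This can only decrease $E_N(\eta)$.

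The sets $I$ with $O_I\neq0$ form a random hypergraph that is independent of $x$. Its edges are present independently with probabilities $(1+\delta)s_I/\nu$. Fix $k$ and choose $I$ uniformly in $\mathcal I_\eta$. The kernel $\kappa$ is continuous on $[\eta,1]^p$, so the usual breadth-first exploration applies (see e.g.\ \cite{BJR}). It shows that the depth-$k$ neighborhoods of the elements of $I$ converge in law to $p$ disjoint independent Poisson hypertrees. Each root has a uniform type in $[\eta,1]$. The child edges of a vertex of type $t$, marked by the types of their $p-1$ other vertices, form a Poisson process on $[\eta,1]^{p-1}$ with intensity
\begin{equation}\label{eq:intensity}
(1+\delta)\lambda_1\nu^{-1}\kappa(t,t_2,\dots,t_p).
\end{equation}
A given vertex lies in a set $I'$ with $R_{I'}\ne*$ with probability $O(N^{-(p-1)/2})$, independently of the hypergraph. With probability tending to one, no such set meets these neighborhoods.

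Condition on the hypergraph and on the positions of these sets, and reveal $x_j$ for all $j$ at distance at least $k$ from $I$. Outside an event of vanishing probability, the $p$ trees are then independent inference problems. For a vertex $u$ of one of them, let $m_u$ be the posterior mean of $x_u$ given the data in its subtree, and let $\chi_u=\E m_u^2$. The minimum error for $x_I$ is $1-\prod_{i\in I}\chi_i$, and $\chi_u=1$ at depth $k$.

\begin{lemma}\label{lem:tree}
If $u$ has depth less than $k$, then
\[
\chi_u\le F\Big(\frac\nu{1-\delta}\sum_{e}\ \prod_{j\in e\setminus\{u\}}\chi_j\Big),
\]
where the sum is over the child edges of $u$.
\end{lemma}

\begin{proof}
Let $W_e$ consist of the sign $O_e$ and the data in the subtrees of the vertices $j\in e\setminus\{u\}$. The $W_e$ are independent given $x_u$. Let $\E_0$ refer to the law of $W_e$ in which $O_e$ is replaced by an independent fair sign. Given $x_u$, the density of $W_e$ with respect to this law is $1+x_u\zeta$, where $\zeta=\sqrt\nu\,O_e\prod_jm_j$. We have
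\[
\E_0\zeta=0,\qquad a_e:=\E_0\zeta^2=\nu\prod_j\chi_j,\qquad|x_u\zeta|\le\delta .
\]
The last bound implies $\Var(f(W_e)\mid x_u)\ge(1-\delta)\Var_0(f)$ for every $f$.

If $a_e=0$, the branch carries no information. Otherwise, put
\[
W_e'=a_ex_u+\sqrt{(1-\delta)a_e}\;z_e,\qquad Sf=\E_0f+a_e^{-1}\E_0[f\zeta]\,W_e' .
\]
Given $x_u$, the mean of $Sf$ is $\E_0[f(1+x_u\zeta)]$. Its variance is $(1-\delta)(\E_0[f\zeta])^2/a_e\le(1-\delta)\Var_0(f)$. So $W_e'$ dominates $W_e$. The $W_e'$ together are equivalent to one Gaussian observation of $x_u$ with SNR $\sum_ea_e/(1-\delta)$, and \eqref{eq:compare} gives the claim.
\end{proof}

Let $\bar\chi\ge\chi$ solve the recursion of Lem.~\ref{lem:tree} with equality. Let $v_k(t)$ be its mean at the root of the depth-$k$ Poisson hypertree with root type $t$, and put $v_k=0$ outside $[\eta,1]$. By \eqref{eq:intensity}, the argument of $F$ at the root has mean $\lambda_2(\K v_{k-1})(t)$ and variance $O(\nu)$. By induction on $k$, $v_k\to\T_{\lambda_2,\eta}^k\one_{[\eta,1]}$ pointwise as $\nu\to0$. Hence
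\[
\liminf_{N\to\infty}E_N(\eta)\ge(1-\eta)^p-\Big(\int\T_{\lambda_2,\eta}^k\one_{[\eta,1]}\Big)^p .
\]
Let $k\to\infty$ and use $q_{\lambda_2,\eta}\le q_{\lambda_2}$. This proves \eqref{eq:window}. \qed

\section{Proof of Prop.~\ref{prop:algo} (The Sliding Algorithm)}\label{app:algo}

Write $\phi=q_{\lambda',\eta}$. If $\phi=0$, output zero. Otherwise $\K\phi$ and $\phi=F(\lambda'\K\phi)$ are continuous and positive on $[\eta,1]$. Fix $\lambda'<\lambda_1<\lambda_2<\lambda$, and define $\gamma>0$ by
\begin{equation}\label{eq:gamma}
3\gamma=\min_{[\eta,1]}\big(F(\lambda_1\K\phi)-\phi\big).
\end{equation}
In particular, $\phi\le1-3\gamma$. We will choose integers $J\ge2$, $d$ and $n_0$, in this order. Constants $C$ may depend on $J$ and $d$, but not on $n_0$, $n$ or $N$.

\subsection{Description of the Algorithm}

\paragraph{Blocks and windows ---}
Put $\theta=\eta^{1/J}$, $\beta=\theta^{1/d}$ and $N_k=N\theta^k$. For $g\ge1$ and $k\ge0$, define
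\[
B_g=\{i\in[N]:N\beta^g<i\le N\beta^{g-1}\},\qquad\W_k=\{kd+1,\dots,kd+Jd\}.
\]
The blocks $B_g$ with $g\in\W_k$ partition the integers in $(\eta N_k,N_k]$. The windows $\W_k$ and $\W_l$ are disjoint when $|k-l|\ge J$. Let $k_0$ be the largest $k$ with $\eta N_k\ge n$, so that $N_{k_0}\le Cn$. The algorithm moves from $\W_{k_0}$ to $\W_0$. For $n_0$ large, $|B_g|\ge N_k/C$ whenever $g\in\W_k$ and $k\le k_0$.

For $g\in\W_k$, let $t_{k,g}=\beta^{g-1-kd}\in(\eta,1]$ and $\phi_{k,g}=\phi(t_{k,g})$. A unit vector $e\in\R^{B_g}$ is \emph{$k$-good} if
\[
\sum_{i\in B_g}x_ie(i)\ge\sqrt{|B_g|\,\phi_{k,g}} .
\]

\paragraph{Preprocessing ---}
With $a=\lambda_2/\lambda$ and fresh standard Gaussians $H'_I$, form
\[
Y_I^{\rm tr}=\sqrt a\,Y_I+\sqrt{(1-a)\Delta(I/N)}\,H'_I,\qquad
Y_I^{\rm val}=\sqrt{1-a}\,Y_I-\sqrt{a\Delta(I/N)}\,H'_I .
\]
These are instances of \eqref{eq:model} with parameters $\lambda_2$ and $\lambda-\lambda_2$, the same signal, and independent noise.

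For a set $U$ of $p$ distinct block labels, consider the entries $I$ with one index in each of these blocks. Let $s(U)$ be their smallest SNR in $Y^{\rm tr}$. By rescaling and adding independent noise, turn them into
\[
Z_I=\sqrt{s(U)}\,x_I+z_I ,
\]
where the $z_I$ are independent standard Gaussians. The data are now block-structured, with $O(\log N)$ blocks.

\paragraph{Seeds ---}
For each $g\in\W_{k_0}$, fix a net of at most $e^{C|B_g|}$ unit vectors in $\R^{B_g}$, such that every unit vector has inner product at least $\sqrt{1-\gamma}$ with one of them. The normalizations of the nonzero integer vectors of norm at most $C\sqrt{|B_g|}$ will do. A \emph{seed} is a choice of one net vector for each $g\in\W_{k_0}$. There are at most $e^{Cn}$ seeds. The recursion below is run for each of them, with the same auxiliary randomness.

\paragraph{Messages ---}
A \emph{path of length $k\le k_0$} is a sequence $\bg=(g_0,\dots,g_k)$ of distinct labels with $g_l\in\W_l$. We attach to it a unit vector $e_\bg\in\R^{B_{g_k}}$, by downward induction on $k$. For $k=k_0$, it is the seed vector of the block $g_{k_0}$.

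For $k<k_0$, write $g=g_k$. Let $\bh$ range over the $(p-1)$-subsets of $\W_{k+1}\setminus\{g_0,\dots,g_k\}$, and put
\[
r_\bh=s(\{g\}\cup\bh)\prod_{h\in\bh}|B_h|\,\phi_{k+1,h},\qquad r=\sum_\bh r_\bh,\qquad r_0=\lambda_1(\K\phi)(t_{k,g}).
\]
For $i\in B_g$, compute the field
\begin{equation}\label{eq:field}
y_i=\sum_\bh\sqrt{\frac{r_\bh}r}\ \sum_{(j_h)\in\prod_{h\in\bh}B_h}Z_{\{i\}\cup\{j_h:\,h\in\bh\}}\ \prod_{h\in\bh}e_{(\bg,h)}(j_h).
\end{equation}
Next, bring it to the nominal SNR $r_0$, using fresh standard Gaussians $z_i'$:
\[
\hat\mu^2=\max\Big\{r_0,\ \frac1{|B_g|}\sum_{i\in B_g}y_i^2-1\Big\},\qquad\hat\tau=\frac{\sqrt{r_0}}{\hat\mu},\qquad y_i'=\hat\tau y_i+\sqrt{1-\hat\tau^2}\,z_i' .
\]
Let $e_\bg$ be the normalization of the vector $(f_{r_0}(y'_i))_{i\in B_g}$, or a fixed unit vector if that vector is zero.

Paths with the same length and the same last $J$ labels share the variables $z'_i$. Only the last $J$ labels of $\bg$ can belong to $\W_{k+1}$. By induction, $e_\bg$ depends on $\bg$ only through $k$ and these labels. So there are at most $(Jd)^J$ distinct messages of each length, and each costs $O(N_k^p)$ operations. One seed costs $O(N^p)$ operations in all.

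\paragraph{Output ---}
Each seed yields a candidate $u\in\R^N$. It equals $\sqrt{|B_g|\phi_{0,g}}\,e_{(g)}$ on $B_g$ for $g\in\W_0$, and zero elsewhere. The output $\hat x$ is a candidate that maximizes $\sum_IY^{\rm val}_Iu_I$. The total cost is at most $e^{Cn}N^p$, and only indices larger than $n$ are used.

\subsection{Analysis of the Algorithm}

\begin{lemma}\label{lem:snr}
If $J$, then $d$, then $n_0$ are large enough, then $r\ge r_0$ for every path of length $k<k_0$.
\end{lemma}

\begin{proof}
All the indices involved lie in $(\eta^2N_k,N_k]$. Apply \eqref{eq:corner} with parameter $\lambda_2$ and dimension $N_k$. The factor $(p-1)!$ turns the sum over subsets $\bh$ into a sum over ordered tuples of distinct allowed labels, and we get
\[
\frac r{\lambda_2}\ge\sum_{(h_2,\dots,h_p)}\Big(\min_{I\in B_g\times B_{h_2}\times\dots\times B_{h_p}}\kappa(I/N_k)\Big)\prod_{l=2}^p\frac{|B_{h_l}|}{N_k}\,\phi_{k+1,h_l}.
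\]
After division by $N_k$, the blocks of $\W_{k+1}$ correspond to a partition of $(\theta\eta,\theta]$ into intervals of length at most $1-\beta$. The number $\phi_{k+1,h}$ is the value of $\phi^{[\theta]}$ at the right end of interval $h$. The ratio $|B_h|/N_k$ differs from the length of that interval by at most $1/n_0$.

The right side is therefore a Riemann sum for $(\K\phi^{[\theta]})(t_{k,g})$, without the cells that have a repeated or excluded label. At most $J$ labels are excluded, so the missing cells have total volume at most $p(p+J)(1-\beta)$. The functions $\kappa$ and $\phi$ are uniformly continuous on $[\eta^2,1]^p$ and $[\eta,1]$. For fixed $J$, the error thus tends to zero as $d\to\infty$ and then $n_0\to\infty$, uniformly over paths and $N$.

Finally, $\phi^{[\theta]}\to\phi$ in $L^1$ as $J\to\infty$, so $\K\phi^{[\theta]}\to\K\phi$ uniformly on $[\eta,1]$. The claim follows because $\lambda_2>\lambda_1$ and $\min_{[\eta,1]}\K\phi>0$.
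\end{proof}

The \emph{true seed} chooses, for each $g\in\W_{k_0}$, a net vector with the largest inner product with $(x_i)_{i\in B_g}$. Its component in block $g$ depends only on the signal in that block. From now on we consider the messages computed from the true seed.

\begin{lemma}\label{lem:step}
Let $\bg$ be a path of length $k<k_0$ ending at $g$. The probability that all the inputs $e_{(\bg,h)}$ are $(k+1)$-good while $e_\bg$ is not $k$-good is at most $C/|B_g|$.
\end{lemma}

\begin{proof}
No extension of $\bg$ returns to $g$. The inputs are therefore functions of the signal outside $B_g$, the noise $z_I$ with $I\cap B_g=\emptyset$, and the auxiliary variables of longer paths. Condition on all of these, and assume that the inputs are good.

Each entry in \eqref{eq:field} has exactly one index in $B_g$, and it appears only once among all the $y_i$. For each $i$, the squares of the coefficients sum to one. Hence, exactly,
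\[
y_i=\mu x_i+\tilde z_i\quad(i\in B_g),\qquad
\mu=\sum_\bh\sqrt{\frac{r_\bh\,s(\{g\}\cup\bh)}{r}}\ \prod_{h\in\bh}\sum_{j\in B_h}x_je_{(\bg,h)}(j),
\]
where the $x_i\sim P_X$ and the standard Gaussians $\tilde z_i$ are conditionally independent. Goodness of the inputs and Lem.~\ref{lem:snr} give $\mu\ge\sum_\bh r_\bh/\sqrt r=\sqrt r\ge\sqrt{r_0}$. Note that $r_0$ stays in a fixed compact subset of $(0,\infty)$, whereas $\mu$ may be large.

Put $\tau=\sqrt{r_0}/\mu\le1$ and $y_i^*=\tau y_i+\sqrt{1-\tau^2}\,z_i'$. The pairs $(x_i,y_i^*)$ are independent samples of the scalar channel with SNR $r_0$. In particular,
\[
\E[x_if_{r_0}(y_i^*)]=\E[f_{r_0}(y_i^*)^2]=F(r_0).
\]
We have $\E y_i^2=\mu^2+1$ and $\Var(y_i^2)\le C\mu^4$. By Chebyshev's inequality, $\hat\tau/\tau=\mu/\hat\mu$ is within any prescribed distance of one, except with probability $C/|B_g|$. Moreover,
\[
y_i'-y_i^*=(\hat\tau/\tau-1)\,\tau y_i+\big(\sqrt{1-\hat\tau^2}-\sqrt{1-\tau^2}\big)z_i',
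\]
and the variables $\tau y_i$ and $z'_i$ have uniformly bounded fourth moments. So $|B_g|^{-1}\sum_i(y'_i-y^*_i)^2$ is below any prescribed constant, except with probability $C/|B_g|$.

The function $f_{r_0}$ is bounded and Lipschitz, uniformly in $r_0$. One more use of Chebyshev's inequality shows that both
\[
\frac1{|B_g|}\sum_{i\in B_g}x_if_{r_0}(y_i')\qquad\text{and}\qquad\frac1{|B_g|}\sum_{i\in B_g}f_{r_0}(y_i')^2
\]
are within $\gamma$ of $F(r_0)$, except with probability $C/|B_g|$. In that case, by \eqref{eq:gamma},
\[
\frac1{\sqrt{|B_g|}}\sum_{i\in B_g}x_ie_\bg(i)\ge\frac{F(r_0)-\gamma}{\sqrt{F(r_0)+\gamma}}\ge\sqrt{F(r_0)-3\gamma}\ge\sqrt{\phi_{k,g}} .\qedhere
\]
\end{proof}

\paragraph{The true seed succeeds ---}
For $g\in\W_{k_0}$, we have $\sum_{i\in B_g}x_i^2\ge(1-\gamma)|B_g|$ except with probability $C/|B_g|$. The true seed vector is then $k_0$-good, because $(1-\gamma)^2\ge1-3\gamma\ge\phi$. By Lem.~\ref{lem:step} and a union bound over the distinct messages, all messages are good except with probability
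\[
C\,(Jd)^J\sum_{k\le k_0}\frac1{N_k}\le\frac{C'}n .
\]
Let $Q_N=N^{-1}\sum_{g\in\W_0}|B_g|\phi_{0,g}\le1$. Every candidate has $\|u\|^2=NQ_N$, and hence $|\langle x,u\rangle|\le MN$. When all messages are good, the candidate $u^*$ of the true seed has $\langle x,u^*\rangle\ge NQ_N$. Therefore
\begin{equation}\label{eq:true}
\E\big(\langle x,u^*\rangle/N\big)^p\ge Q_N^p-C/n .
\end{equation}

\paragraph{Selection ---}
For every candidate, $\sum_ix_i^2u_i^2\le M^2N$ and $\sum_i|x_iu_i|\le MN$. So the tuples with a repeated index contribute $O(N^{p-1})$ to $\langle x,u\rangle^p$. With $c_N^2=(\lambda-\lambda_2)(p-1)!\,N^{1-p}$, it follows that
\[
\frac{p!}{c_NN^p}\sum_IY_I^{\rm val}u_I=\big(\langle x,u\rangle/N\big)^p+O(1/N)+\xi_u .
\]
Given $x$ and the list of candidates, each $\xi_u$ is a centered Gaussian with variance $O(1/N)$. There are at most $e^{Cn}$ candidates, so $\E\max_u|\xi_u|=O(\sqrt{n/N})=o(1)$. Thus \eqref{eq:true} holds for $\hat x$ in place of $u^*$, up to $o(1)$. Finally,
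\[
\MSE(\hat x^{\otimes p})\le\frac{1+o(1)}{N^p}\,\E\big[\|x\|^{2p}-2\langle x,\hat x\rangle^p+\|\hat x\|^{2p}\big]\le1-Q_N^p+\frac Cn+o(1).
\]
As $N\to\infty$, $Q_N$ tends to a Riemann sum for $\int\phi$ with mesh at most $1-\beta$. Taking $d$, and then $n_0$, large enough completes the proof. \qed

\end{document}
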